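# The worst case of the combinatorial bound for the floor layout problem: A quadratic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual bound for a floor layout problem with $N$ components can be computed by solving every subproblem on at most $k$ components and combining the optimal costs in a linear program. We ask how far this bound, due to Huchette, Dey and Vielma, can fall below the optimal cost. For the one-dimensional problem with arbitrary widths and costs, we prove that the worst-case ratio is $\Theta(\min\{N,(N/k)^2\})$ for all $2\le k\le N$. For the two-dimensional problem with bounded aspect ratios, it has order $\min\{\sqrt N,(N/k)^{3/2}\}$, up to an additive $O(\log k)$. The proof also shows that every one-dimensional instance has a subproblem on at most $k$ components that retains an $\Omega((k/N)^3)$ fraction of its optimal cost, which is best possible.

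## 1. Introduction

When an optimization problem is too large to solve, its small subproblems can still certify that a given solution is good. Huchette, Dey and Vielma (2016) develop this idea into a hierarchy of dual bounds $\omega_2\le\dots\le\omega_N=\gamma^*$ on the optimal cost $\gamma^*$ of the floor layout problem (FLP). Level $k$ uses all subproblems with at most $k$ of the $N$ components. They prove that $\omega_2$ already matches certain semidefinite relaxations, and they report that levels up to $5$ often outperform a mixed-integer solver given the same time. Their theoretical results compare $\omega_k$ with other bounds, and give no guarantee relative to $\gamma^*$ when $k<N$.

Inequalities derived from small subgraphs are also used for minimum linear arrangement (Liu and Vannelli 1995; Caprara, Letchford and Salazar-González 2011) and for single-row layout (Amaral and Letchford 2013). The standard approximation guarantees for linear arrangement come from spreading metrics, whose constraints involve sets of every size (Even et al. 2000; Feige and Lee 2007; Charikar et al. 2010). They do not apply to $\omega_k$. Huang et al. (2023) study the largest layout cost of a $k$-vertex subgraph as an invariant of bounded-degree graphs. The work closest to ours in spirit is that of Chekuri and Chuzhoy (2013), who split a graph of large treewidth into many subgraphs of large treewidth, with polylogarithmic losses. We know of no earlier determination of the worst case of $\gamma^*/\omega_k$.

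In this work we determine it. For identical components on a line with identical costs, the ratio is $(N+1)/(k+1)$, which suggests that the guarantee improves linearly with $k$. In fact, the first $\sqrt N$ levels all have the same worst-case ratio $\Theta(N)$, and from there the ratio decreases as $(N/k)^2$. The constants are independent of the widths and costs, and no logarithm is lost. The same argument gives the exponent $3/2$ in the plane. We also show that valid inequalities on $k$ components can beat $\omega_k$ by a factor of order $\sqrt N$ once their supports may overlap.

## 2. Floor layout problem

An instance in dimension $D\in\{1,2\}$ consists of a set $V$ of $N$ components, half-widths $\ell_i>0$, and costs $p_{ij}\ge0$ on unordered pairs. Let $P(C)$ be the set of pairs in $C\subseteq V$. The optimal cost of the subproblem on $C$ is

$$
\gamma(C)=\min_{c\in(\mathbb R^D)^C}\Big\{\sum_{ij\in P(C)}p_{ij}\|c_i-c_j\|_1\;:\;\|c_i-c_j\|_\infty\ge\ell_i+\ell_j\ \ \forall\, ij\in P(C)\Big\},
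$$

and $\gamma^*=\gamma(V)$. In words, we place intervals or squares without overlap so as to minimize the weighted distances between their centers. As in Huchette et al. (2016), the floor is large enough to impose no constraint. The *volume* of component $i$ is $a_i=(2\ell_i)^D$. For any vector $z$ we write $z(S)=\sum_{i\in S}z_i$. All implicit constants are absolute.

Squares also cover the case of rectangles with bounded aspect ratio. Suppose that every permitted shape of component $i$ has both half-widths at least $\ell_i$, and that some permitted shape has both at most $\alpha\ell_i$. Then the optimal cost of each subproblem lies between $\gamma(C)$ and $\alpha\gamma(C)$, so the ratios below change by a factor of at most $\alpha$.

### 2.1 Combinatorial bounding scheme

The bound of Huchette et al. (2016) at level $k\ge2$ is

$$
\omega_k=\min_{d\ge0}\Big\{\sum_{ij\in P(V)}p_{ij}d_{ij}\;:\;\sum_{ij\in P(C)}p_{ij}d_{ij}\ge\gamma(C)\ \ \forall\, C\subseteq V,\ |C|\le k\Big\}. \tag{1}
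$$

In particular, $\omega_2=\sum_{ij}p_{ij}(\ell_i+\ell_j)$. Let $g_D(N,k)$ be the supremum of $\gamma^*/\omega_k$ over all instances with $N$ components and $p\neq0$.

**Theorem 2.1.** *For all $2\le k\le N$,*

$$
g_1(N,k)=\Theta\big(\min\{N,(N/k)^2\}\big)
$$

*and*

$$
\Omega\big(\min\{\sqrt N,(N/k)^{3/2}\}\big)\le g_2(N,k)\le O\big(\min\{\sqrt N,(N/k)^{3/2}+\log k\}\big).
$$

The two-dimensional estimates match for $k\le N/(\log N)^{2/3}$. We do not know whether the term $\log k$ is needed beyond that range. Our extremal instances use two different widths, and we do not determine the worst case for equal widths.

The lower bounds are proved in Section 3. The upper bounds follow from the two results below.

### 2.2 Layouts and linear orders

Given a linear order on $C$, let $a[i,j]$ be the total volume of $i$, $j$ and all components between them. The *span* of the order is $\sum_{ij\in P(C)}p_{ij}\,a[i,j]^{1/D}$.

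**Lemma 2.2.** *Every order on a nonempty set $C$ has span $\Omega(\gamma(C))$. Some order has span at most $2\gamma(C)$ if $D=1$, and $O(\log(2|C|))\,\gamma(C)$ if $D=2$.*

*Proof.* Let $D=1$. Placing the intervals side by side in a given order gives $|c_i-c_j|\le a[i,j]$. Conversely, the left-to-right order of an optimal layout satisfies $a[i,j]\le|c_i-c_j|+\ell_i+\ell_j\le2|c_i-c_j|$. For $D=2$, see Appendix A. ∎

### 2.3 Reduction to a single subproblem

Give the components weights $w_i>0$, which need not be related to their widths. Call a set *admissible* if its weight is at most $4$ after removing at most one component.

**Theorem 2.3.** *Suppose that $h=w(V)\ge1$ and that every admissible set $C$ satisfies $|C|\le k$ and $\gamma(C)\le\Gamma$. Let $\lambda=1$ if $D=1$, and $\lambda=\log(2k)$ if $D=2$. Then*

$$
\gamma^*=O\big(h^{1/D}\omega_2+(h^{2+1/D}+h\lambda)\,\Gamma\big).
$$

We prove this in Section 4.

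*Proof of the upper bounds in Theorem 2.1.* Ordering the components by increasing width gives $a[i,j]\le N\max\{a_i,a_j\}$. Hence $\gamma^*=O(N^{1/D})\,\omega_2$ by Lemma 2.2, which gives the first term of each minimum.

For the second term, let $d$ be optimal in (1) and put $x_i=\sum_{j\ne i}p_{ij}d_{ij}$, so that $x(V)=2\omega_k$. Define

$$
h=\frac{8N}{k-1},\qquad w_i=\frac{h}{2N}+\frac{h\,x_i}{4\omega_k}.
$$

Then $w(V)=h$. Let $C$ be admissible, and remove at most one component to obtain $C'$ with $w(C')\le4$. We have $|C'|\le k-1$ and $x(C')\le16\omega_k/h$. Thus $|C|\le k$. Since every pair in $C$ meets $C'$, the constraint for $C$ in (1) gives $\gamma(C)\le x(C')$. Theorem 2.3 with $\Gamma=16\omega_k/h$ now yields $\gamma^*=O(h^{1+1/D}+\lambda)\,\omega_k$. ∎

**Corollary 2.4.** *For $D=1$ and $2\le k\le N$, every instance has a set $C$ with $|C|\le k$ and $\gamma(C)=\Omega((k/N)^3)\,\gamma^*$. The order $(k/N)^3$ is best possible.*

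*Proof.* Take $w_i=4/(k-1)$, so that the admissible sets are those of size at most $k$. Let $\Gamma$ be their largest optimal cost. Averaging over sets of size $k$ gives $\Gamma\ge\frac{k(k-1)}{N(N-1)}\omega_2$, so Theorem 2.3 gives $\gamma^*=O((N/k)^3)\,\Gamma$. For tightness, take $p\equiv1$ and $\ell\equiv1/2$, where $\gamma(C)=(|C|^3-|C|)/6$. ∎

## 3. A family of difficult instances

Let $n=\lfloor N/2\rfloor$. If $k>n$, the lower bounds in Theorem 2.1 follow from $\omega_k\le\gamma^*$, so assume $2\le k\le n$.

Take components $u_1,\dots,u_n$ of half-width $k/n$ and $v_1,\dots,v_n$ of half-width $1$. Add one more component of half-width $1$ if $N$ is odd. Set

$$
p_{u_iu_j}=1\quad(i\ne j),\qquad p_{u_iv_i}=n,
$$

and let all other costs be zero. In words, the narrow components form a clique, and each is tied firmly to its own wide component. The wide components pull the clique apart, but a small subproblem sees only a small part of the resulting cost.

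**Proposition 3.1.** *This instance has $\gamma^*=\Omega(n^{2+1/D})$ and $\omega_k=O(n^2+nk^{1+1/D})$.*

*Proof.* Take any layout, and any $d$ whose entries are at least the corresponding distances. For $I\subseteq\{1,\dots,n\}$ with $|I|=m\ge2$, the triangle inequality gives

$$
\sum_{ij\in P(I)}d_{u_iu_j}+(m-1)\sum_{i\in I}d_{u_iv_i}\ \ge\sum_{ij\in P(I)}\|c_{v_i}-c_{v_j}\|_1=\Omega(m^{2+1/D}). \tag{2}
$$

The last estimate holds because these distances are at least $2$, and at most $(R+1)^D$ of the centers $c_{v_j}$ lie within distance $R$ of any point. Taking $m=n$ proves the first claim.

Now let $|C|\le k$. Suppose that $C$ contains $m$ complete pairs $\{u_i,v_i\}$ and $e$ pairs $\{u_i,u_j\}$, so that $\sum_{P(C)}p_{ij}=nm+e$. Put each complete pair in its own cell of side $4$. Put the remaining $u_i$ of $C$ on a grid of mesh $2k/n$ and diameter $O(k^{1+1/D}/n)$. The cells and the grid fit together in a region of diameter $O(k^{1/D})$. The other components of $C$ incur no cost wherever they are placed. Therefore

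$$
\gamma(C)=O\Big(nm+mk\cdot k^{1/D}+e\,\frac{k^{1+1/D}}n\Big)=O\Big(1+\frac{k^{1+1/D}}n\Big)\sum_{ij\in P(C)}p_{ij}.
$$

So a constant vector $d$ with entries $O(1+k^{1+1/D}/n)$ is feasible in (1). The costs sum to $O(n^2)$, which proves the second claim. ∎

Thus $\gamma^*/\omega_k=\Omega(\min\{N^{1/D},(N/k)^{1+1/D}\})$, which proves the lower bounds in Theorem 2.1.

## 4. From subproblems to a global layout

We now prove Theorem 2.3. We partition the components into $O(h)$ parts, and bound the cost of assembling the parts by a family of minimum cuts, one for each length scale. A single flow certifies all of these cuts. We then route an $\Omega(1/h)$ fraction of that flow inside $O(h)$ admissible sets, and charge it to their optimal layouts.

View $p$ as edge capacities on $V$. For disjoint $S,T$, let $p(S,T)$ be the capacity between them. Write $\partial_W(A)=p(A\cap W,W\setminus A)$ and $\partial=\partial_V$.

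A *rank function* on a finite set $E$ is a nondecreasing submodular function $\rho$ with $\rho(\emptyset)=0$. Its polymatroid is $Q(\rho)=\{z\in\mathbb R_+^E:z(S)\le\rho(S)\ \forall S\subseteq E\}$. We use two standard facts (Edmonds 1970; Schrijver 2003, Chapter 44). First, $Q(\rho+\rho')=Q(\rho)+Q(\rho')$. Second, for $z\ge0$,

$$
\Psi_\rho(z):=\max\{z'(E):z'\in Q(\rho),\ z'\le z\}=\min_{S\subseteq E}\{\rho(S)+z(E\setminus S)\}. \tag{3}
$$

In particular, $\Psi_\rho$ is nondecreasing and concave.

### 4.1 A minimum partition

Call $i$ *heavy* if $w_i>1/2$, and *light* otherwise. There are fewer than $2h$ heavy components. Partition the light components into parts of weight at most $1$, minimizing the total capacity between different parts. Subject to this, minimize the number of parts. Add each heavy component as a singleton part, and call the resulting partition $\mathcal P$. An edge is *crossing* if its ends lie in different parts.

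Two light parts of weight at most $1/2$ could be merged, so at most one part has weight at most $1/2$. Hence

$$
q:=|\mathcal P|\le2h+1\le3h.
$$

We attach to each part $X$ a *host* $W_X\supseteq X$ and a function $\rho_X$ on subsets of $X$. Informally, $\rho_X(S)$ measures how firmly the host holds $S$ near the center of $X$. If $X$ is a heavy singleton, set $W_X=X$ and $\rho_X(S)=\partial(S)$.

If $X$ is light, call a set $A$ *$X$-small* when $w(A\cap X)\le1/2$. For $W\supseteq X$, let $\kappa_X(W)$ be the least capacity cut by a partition of $W$ into $X$-small sets. Such a partition exists because singletons are $X$-small. Choose $W_X$ to maximize $\kappa_X(W)$ over the sets $W=X\cup Y$, where $Y$ is a light part, possibly $X$ itself. Write $\kappa_X$ for the maximum, and define

$$
\rho_X(S)=\min\Big(\{\kappa_X\}\cup\{2\partial_{W_X}(A):S\subseteq A\subseteq W_X,\ A\text{ is }X\text{-small}\}\Big).
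$$

This is a weighted analogue of the rank function of a tangle (Robertson and Seymour 1991). The use of a minimal partition to obtain well-connected boundaries follows Räcke (2002) and Chekuri and Chuzhoy (2013).

**Lemma 4.1.** *Each $\rho_X$ is a rank function. For distinct parts $X,Y$ and sets $S\subseteq X$ and $T\subseteq Y$,*

$$
p(S,T)\le\rho_X(S)+\rho_Y(T).
$$

*Proof.* For the first claim we may assume that $X$ is light. Clearly $\rho_X$ is nondecreasing and $\rho_X(\emptyset)=0$. Let $S,S'\subseteq X$. If $\rho_X(S)$ or $\rho_X(S')$ equals $\kappa_X$, the submodular inequality follows from monotonicity and $\rho_X\le\kappa_X$.

Otherwise the two values are attained by $X$-small sets $A,A'$ with $\partial_{W_X}(A)+\partial_{W_X}(A')<\kappa_X$. If $A\cup A'$ were not $X$-small, its complement would be, since $w(X)\le1$. The partition $\{A,\ A'\setminus A,\ W_X\setminus(A\cup A')\}$ would then contradict the definition of $\kappa_X$. So $A\cup A'$ and $A\cap A'$ are both $X$-small, and submodularity follows from that of the cut function.

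The second claim is immediate if $X$ or $Y$ is heavy, so let both be light. Let $E_0$ consist of the edges inside $X$, inside $Y$, and between $S$ and $T$. Say that a family of sets *separates* an edge if some member contains exactly one of its ends. There is a family $\mathcal F_X$ of disjoint $X$-small subsets of $X\cup Y$ that covers $S\cup T$ and separates edges of $E_0$ of total capacity at most $\rho_X(S)$:

- If $\rho_X(S)=\kappa_X$, take a partition attaining $\kappa_X(X\cup Y)\le\kappa_X$.
- If $\rho_X(S)$ is attained by a set $A$, take the single set $(A\cap X)\cup Y$. Within $E_0$, it separates only edges between $A\cap X$ and $X\setminus A$.

Define $\mathcal F_Y$ symmetrically, and let $\mathcal F=\{A\cap B:A\in\mathcal F_X,\ B\in\mathcal F_Y\}$. Its members are disjoint, have weight at most $1$, and cover $S\cup T$. Any edge separated by $\mathcal F$ is separated by $\mathcal F_X$ or $\mathcal F_Y$.

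Replace $X$ and $Y$ by the members of $\mathcal F$, the uncovered portion of $X$, and the uncovered portion of $Y$. An edge of $E_0$ is now crossing only if $\mathcal F$ separates it, and no edge outside $E_0$ becomes newly crossing. The crossing capacity in $E_0$ was $p(S,T)$ and is now at most $\rho_X(S)+\rho_Y(T)$. Minimality of the partition gives the claim. ∎

For a set $F$ of edges between $X$ and $Y$, evaluate $\rho_X$ on the ends of $F$ in $X$, and $\rho_Y$ on its ends in $Y$. This defines two rank functions of $F$, and by Lemma 4.1 the capacity vector lies in the polymatroid of their sum. We can therefore split each crossing capacity as $p_{ij}=\pi_{ij}+\pi_{ji}$, with a nonnegative share $\pi_{ij}$ for the end $i$, so that

$$
\sum_{i\in S}\sum_{j\in Y}\pi_{ij}\le\rho_X(S)\qquad\text{for all parts }X\ne Y\text{ and all }S\subseteq X. \tag{4}
$$

### 4.2 Assembling the parts

For $U\subseteq V$ and $t>0$, define

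$$
\operatorname{out}(U)=\sum_{X\in\mathcal P}\partial(U\cap X),\qquad \mu(t)=\min\{\operatorname{out}(U):a(V\setminus U)\le t\}.
$$

One may think of $V\setminus U$ as the components placed in a central region of volume $t$. The function $\mu$ is nonincreasing and vanishes for $t\ge a(V)$.

**Lemma 4.2.** $\displaystyle\gamma^*=O\Big(h\lambda\Gamma+\int_0^\infty\mu(\tau^D)\,d\tau\Big).$

*Proof.* For $m\in\mathbb Z$, let $U_m$ attain $\mu(2^{mD})$, taking $U_m=\emptyset$ when $2^{mD}\ge a(V)$. For sufficiently negative $m$ we have $U_m=V$. Define the *level* of $i$ as the largest $m$ with $i\in U_m$. The components of level at most $m$ avoid $U_{m+1}$, so their total volume is at most $2^{(m+1)D}$.

Each part is admissible, so by Lemma 2.2 it has an order of span $O(\lambda\Gamma)$. Order $V$ first by increasing level, then by part, and then by these orders. For a pair with the same level and part, $a[i,j]$ is no larger than in the order of that part. Such pairs contribute $O(q\lambda\Gamma)$ to the span.

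For any other pair $ij$, let $m$ be the larger of the two levels. The edge is counted in $\operatorname{out}(U_m)$, and $a[i,j]^{1/D}\le2^{m+1}$. These pairs contribute at most

$$
\sum_m2^{m+1}\mu(2^{mD})\le4\int_0^\infty\mu(\tau^D)\,d\tau.
$$

Lemma 2.2 completes the proof. ∎

### 4.3 One flow for all scales

Build a network on $V$ and an additional sink. Keep the edges inside parts, with their capacities. Replace each crossing edge $ij$ by two arcs of capacity $p_{ij}$, one from $i$ to the sink and one from $j$ to the sink. The capacity leaving $U\subseteq V$ is then $\operatorname{out}(U)$.

Among feasible flows in which each $i\in V$ has net outflow $b_i\ge0$, choose one maximizing $\sum_ia_i\log(1+b_i/a_i)$. Cancel directed cycles to make it acyclic. The next lemma is the usual property of the lexicographically optimal flows of Megiddo (1974) and Fujishige (1980).

**Lemma 4.3.** *For all $\beta\ge0$ and $t>0$, we have $\sum_i\min\{b_i,\beta a_i\}\ge\min\{\mu(t),\beta t\}$.*

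*Proof.* Let $U$ be the set reachable in the residual network from $\{i:b_i<\beta a_i\}$. It does not contain the sink, since otherwise we could increase some $b_i$. It contains no $j$ with $b_j>\beta a_j$, since otherwise we could shift a little supply from $j$ to some $i$ with $b_i/a_i<b_j/a_j$ and increase the objective. All capacity leaving $U$ is saturated, so $b(U)=\operatorname{out}(U)$. Hence

$$
\sum_i\min\{b_i,\beta a_i\}=\operatorname{out}(U)+\beta\,a(V\setminus U).
$$

If $a(V\setminus U)\le t$, the first term is at least $\mu(t)$. Otherwise the second is at least $\beta t$. ∎

We turn this flow into paths in the original graph. From a component $i$, walk along outgoing arcs chosen with probabilities proportional to their flows. Eventually the walk selects an arc from some $i'$ to the sink, belonging to a crossing edge $i'j$. With probability $\pi_{i'j}/p_{i'j}$ it stops at $i'$. Otherwise it steps to $j$ and stops there. The resulting path stays in its initial part, except possibly for its last vertex. Paths without edges are allowed.

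A *routing* $\psi$ assigns nonnegative values to paths, and $|\psi|$ denotes their sum. Let $\phi$ give each path starting at $i$ the value $b_i$ times its probability. By flow conservation and acyclicity, the walks use each arc of the network with total value equal to its flow. In particular, a crossing edge $ij$ is traversed towards $j$ with value at most $\pi_{ji}$. Together with (4), this gives the following properties of $\phi$.

- **(F1)** The paths through any edge $ij$ have total value at most $p_{ij}$.
- **(F2)** For parts $Y\ne X$, the paths starting in $Y$ and ending in $S\subseteq X$ have total value at most $\rho_X(S)$.
- **(F3)** The paths starting in $X$ and ending in $S\subseteq X$ have total value at most $q\rho_X(S)$.

### 4.4 Choosing the subproblems

Let $\eta_X(i)$ be the probability that the walk from $i$ ends in $X$, with $\eta_X(i)=0$ if no flow leaves $i$. Then $\sum_X\eta_X(i)\le1$. Put $J=\lceil\log_2q\rceil$.

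Fix a part $X$. For a light component $i\notin X$, its *class* is the largest $m\in\{0,\dots,J\}$ with $\eta_X(i)\le2^{-m}$. Let $R_{X,J}$ consist of all light components outside $X$, and for $m<J$ let

$$
R_{X,m}=\{j\in R_{X,J}:\eta_X(j)\ge2^{-m-2}\}.
$$

A path that starts at a component of class $m$ and ends in $X$ is *good* if all its vertices except the last lie in $R_{X,m}$.

At least half of the value sent from a light $i\notin X$ to $X$ is on good paths. This is clear for class $J$. For class $m<J$, apply the Markov property at the first vertex of the initial part that lies outside $R_{X,m}$. The probability of visiting such a vertex and ending in $X$ is at most $2^{-m-2}<\eta_X(i)/2$.

Independently for each $m$, choose a uniformly random family $\mathcal M_{X,m}$ of $n_m=\lceil q/2^m\rceil$ parts, and set

$$
Z_X=\bigcup_{m=0}^J\ \bigcup_{Y\in\mathcal M_{X,m}}(Y\cap R_{X,m}).
$$

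Since $n_J=1$, the term $m=J$ has weight at most $1$. For $m<J$, each part is selected with probability at most $2\cdot2^{-m}$. Summing over those $m$ with $2^{-m}\le4\eta_X(i)$ gives

$$
\mathbb E\,w(Z_X)\le1+16\sum_iw_i\,\eta_X(i).
$$

Each set $Z_X\cap Y$ with $Y\in\mathcal P$ has weight at most $1$. Merge these sets greedily into at most $w(Z_X)+1$ *groups*, each of weight at most $2$. The *subproblems of $X$* are the set $W_X$ and the sets $W_X\cup B$ for the groups $B$. All are admissible, because $W_X$ is a singleton or has weight at most $2$.

Let $\mathcal C$ be the list of subproblems of all parts, with repetitions retained. Then

$$
\mathbb E|\mathcal C|\le3q+16h\le25h. \tag{5}
$$

The same list will serve at every length scale. To handle all classes together without losing a factor $J$, we use a correlation-gap inequality of the kind studied by Agrawal et al. (2012).

**Lemma 4.4.** *Let $\rho$ be a rank function on $E$, and let $z_{Y,m}\in\mathbb R_+^E$ for $Y\in\mathcal P$ and $0\le m\le J$. If $Y,Y_0,\dots,Y_J$ are independent and uniform in $\mathcal P$, then*

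$$
\mathbb E\,\Psi_\rho\Big(\sum_mz_{Y_m,m}\Big)\ge\frac12\,\mathbb E\,\Psi_\rho\Big(\sum_mz_{Y,m}\Big).
$$

*Proof.* See Appendix B. ∎

### 4.5 Charging the flow to the subproblems

For each subproblem $C$ of $X$, fix an optimal layout. Translate it so that, in each coordinate, zero is a $w$-weighted median of the centers of $X$. For $s>0$, consider the $2D$ sets $H\subseteq C$ on which a given coordinate is greater than $s$, or less than $-s$. Let $\delta_C(s)$ be the sum of $\partial_C(H)$ over these sets. Integrating edge by edge gives

$$
\int_0^\infty\delta_C(s)\,ds=\gamma(C)\le\Gamma. \tag{6}
$$

If $X$ is light, each $H\cap W_X$ is $X$-small. If $X$ is heavy, each $H$ avoids $X$. In both cases,

$$
\rho_X(H\cap X)\le2\partial_C(H). \tag{7}
$$

Finally, let $\Lambda(s)=\sum_{i:\ell_i>s}\partial(\{i\})$. Then $\int_0^\infty\Lambda(s)\,ds=\sum_i\ell_i\,\partial(\{i\})=\omega_2$.

**Proposition 4.5.** *With $K=4000$, every $s>0$ satisfies*

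$$
\mu(Khs^D)\le2\Lambda(s)+24q\;\mathbb E\sum_{C\in\mathcal C}\delta_C(s).
$$

*Proof.* Put $t=Khs^D$ and $\beta=\mu(t)/t$. Let $b'_i=\min\{b_i,\beta a_i\}$ if $i$ is light and $\ell_i\le s$, and $b'_i=0$ otherwise. We have $b_i\le\partial(\{i\})$, and there are fewer than $2h$ heavy components. So Lemma 4.3 gives

$$
b'(V)\ge\mu(t)-\Lambda(s)-2h\beta(2s)^D. \tag{8}
$$

Obtain $\phi'\le\phi$ by scaling the paths from each $i$ to have total value $b'_i$.

*Step 1: what one subproblem can carry.* Say that a routing *fits* a subproblem $C$ of $X$ if its paths lie in $C$ and end in $X$, and:

1. it respects the edge capacities;
2. the value ending in any $S\subseteq X$ is at most $\rho_X(S)$;
3. the value starting at any $i$ is at most $b'_i/q$.

We claim that every such routing $\psi$ satisfies

$$
|\psi|\le3\delta_C(s)+\beta(4s)^D/q. \tag{9}
$$

The components with $b'_i>0$ and $\|c_i\|_\infty\le s$ lie without overlap in a cube of side $4s$. By condition 3, the paths starting at them have total value at most $\beta(4s)^D/q$. Every other path starts in one of the sets $H$, and either leaves $H$ or ends in $H\cap X$. By conditions 1 and 2 and inequality (7), the paths starting in $H$ have total value at most $3\partial_C(H)$. This proves (9).

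*Step 2: paths within a part.* Take the paths of $\phi'$ that start and end in $X$, and divide their values by $q$. By (F1) and (F3), the result fits the subproblem $W_X$.

*Step 3: paths entering a part.* Fix $X$. Let $\phi_{Y,m}$ be the restriction of $\phi'$ to good paths that start at a class-$m$ component of $Y$ and end in $X$. It is zero if $Y=X$ or $Y$ is heavy. Let $z_{Y,m}\in\mathbb R_+^X$ be its *end vector*, which records the value ending at each component. Define

$$
\psi^0=\sum_{m=0}^J\frac1{n_m}\sum_{Y\in\mathcal M_{X,m}}\phi_{Y,m}.
$$

Since $\psi^0\le\phi$, it satisfies condition 1. A component $i$ of class $m$ sends at most $b'_i\eta_X(i)/n_m\le b'_i/q$, so condition 3 holds as well.

Let $z^0$ be the end vector of $\psi^0$, and write $\Psi=\Psi_{\rho_X}$. By (3), we can scale down paths according to their last vertex to obtain $\psi_X\le\psi^0$ that satisfies condition 2 and has $|\psi_X|=\Psi(z^0)$.

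To estimate this value, choose $Y_m$ uniformly from $\mathcal M_{X,m}$, independently for each $m$. The $Y_m$ are then independent and uniform in $\mathcal P$. Given the families $\mathcal M_{X,m}$, the conditional expectation of $\sum_mz_{Y_m,m}$ is $z^0$. Concavity of $\Psi$ and Lemma 4.4 give

$$
\mathbb E|\psi_X|\ge\mathbb E\,\Psi\Big(\sum_mz_{Y_m,m}\Big)\ge\frac1{2q}\sum_{Y}\Psi\Big(\sum_mz_{Y,m}\Big)=\frac1{2q}\sum_{Y,m}|\phi_{Y,m}|.
$$

The equality holds because $\sum_mz_{Y,m}\in Q(\rho_X)$ by (F2). Good paths carry at least half of the value, so $\mathbb E|\psi_X|$ is at least $1/(4q)$ times the value of $\phi'$ entering $X$ from other parts.

A path of $\psi_X$ starting in $Y$ lies in $(Z_X\cap Y)\cup X$. Hence, for each group $B$, the paths of $\psi_X$ starting in $B$ form a routing that fits $W_X\cup B$.

*Step 4: summing.* Steps 2 and 3 assign one fitting routing to each member of $\mathcal C$, with expected total value at least $b'(V)/(4q)$. By (5) and (9),

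$$
b'(V)\le12q\;\mathbb E\sum_{C\in\mathcal C}\delta_C(s)+100h\beta(4s)^D.
$$

Combine this with (8). Since $D\le2$, the two terms containing $\beta$ total at most $1608\,h\beta s^D=1608\,\mu(t)/K\le\mu(t)/2$. Rearranging proves the proposition. ∎

*Proof of Theorem 2.3.* Substitute $\tau=(Kh)^{1/D}s$ and integrate Proposition 4.5. By (5), (6) and $q\le3h$,

$$
\int_0^\infty\mu(\tau^D)\,d\tau\le(Kh)^{1/D}\big(2\omega_2+1800h^2\Gamma\big).
$$

Lemma 4.2 now gives the theorem. This also completes the proof of Theorem 2.1. ∎

## 5. Comparison to sparse valid inequalities

Huchette et al. (2016, Proposition 4.1) consider the linear relaxation of the one-dimensional formulation of Love and Wong (1976), whose objective variables satisfy $d_{ij}\ge|c_i-c_j|$. They show that adding valid inequalities supported on pairwise disjoint sets of $k$ components cannot give a bound above $\omega_k$. Without disjointness, the conclusion fails by a polynomial factor.

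**Proposition 5.1.** *Let $D=1$ and $4\le k\le N/2$. On the instance of Section 3, the linear relaxation with all valid inequalities supported on at most $k$ components has optimal value $\Omega(\min\{k,N/k\})\,\omega_k$.*

*Proof.* Put $m=\lfloor k/2\rfloor$. For $|I|=m$, (2) gives a valid linear inequality in $d$ supported on $2m\le k$ components. Average it over all such $I$, and multiply by $n(n-1)/(m(m-1))$, to obtain

$$
\sum_{i<j}d_{u_iu_j}+(n-1)\sum_id_{u_iv_i}=\Omega(n^2k).
$$

The left side is at most the objective, while $\omega_k=O(n^2+nk^2)$ by Proposition 3.1. ∎

For $k$ of order $\sqrt N$, the factor is $\Omega(\sqrt N)$. The inequalities used here are subproblem bounds in which the cost $p_{u_iv_i}$ has been lowered from $n$ to $m-1$. On these instances, the extra loss in $\omega_k$ therefore comes from requiring each subproblem to keep the original costs.

## Appendix A. Proof of Lemma 2.2 for $D=2$

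We combine a hierarchical decomposition with a space-filling curve, a standard approach to grid arrangement problems (see Even et al. 2000).

For any integer $M$, the rescaled Hilbert curve $\mathcal H:[0,4^M]\to\mathbb R^2$ satisfies $\|\mathcal H(x)-\mathcal H(y)\|_1=O(\sqrt{|x-y|})$. It maps each interval $[m4^e,(m+1)4^e]$ in its domain, with $m,e\in\mathbb Z$, onto an axis-parallel square of side $2^e$. Intervals of this form with disjoint interiors have images with disjoint interiors.

Given an order, take $M$ large and assign the components consecutive intervals of lengths $8a_i$. For each $i$, choose $e$ with $a_i\le4^e<4a_i$. The interval of $i$ contains some $[m4^e,(m+1)4^e]$, whose image has side at least $2\ell_i$. Center $i$ in that image. This is a feasible layout with $\|c_i-c_j\|_1=O(\sqrt{a[i,j]})$, which proves the first claim.

For the second claim, we use the theorem of Fakcharoenphol, Rao and Talwar (2004): for every metric $\sigma$ on $m$ points, there is a random ultrametric $\sigma'\ge\sigma$ with $\mathbb E\,\sigma'(i,j)=O(\log(2m))\,\sigma(i,j)$ for all $i,j$. Apply it to the distances in an optimal layout of $C$, and fix an outcome with

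$$
\sum_{ij\in P(C)}p_{ij}\,\sigma'(i,j)=O(\log(2|C|))\,\gamma(C).
$$

The balls of an ultrametric form a laminar family, so we can order $C$ with each ball consecutive. Fix $i\ne j$ and put $R=\sigma'(i,j)$. Every component from $i$ to $j$ in this order has its center within distance $R$ of $c_i$. By non-overlap, all these components, including $i$, have half-width at most $R$. They lie in a square of side $4R$, so $a[i,j]^{1/2}\le4\sigma'(i,j)$. Summing over pairs proves the claim. ∎

## Appendix B. Proof of Lemma 4.4

Write $\Psi=\Psi_\rho$. We first verify that, for $0\le z\le z'$ and $y\ge0$,

$$
\Psi(z'+y)-\Psi(z')\le\Psi(z+y)-\Psi(z). \tag{10}
$$

Let $A$ and $B$ attain the minimum in (3) for $z+y$ and $z'$, respectively. Then

$$
\begin{aligned}
\Psi(z'+y)+\Psi(z)&\le\rho(A\cup B)+\rho(A\cap B)+(z'+y)\big(E\setminus(A\cup B)\big)+z\big(E\setminus(A\cap B)\big)\\
&\le\rho(A)+\rho(B)+(z+y)(E\setminus A)+z'(E\setminus B)\\
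&=\Psi(z+y)+\Psi(z').
\end{aligned}
$$

The second inequality uses submodularity, together with $z\le z'$ on $A\setminus B$. On all other elements the linear terms agree. This proves (10).

Now put $z=\sum_mz_{Y_m,m}$ and $z_{<m}=\sum_{m'<m}z_{Y_{m'},m'}$. Add the vectors $z_{Y,m}$ to $z$ one at a time. Monotonicity and (10) give

$$
\Psi\Big(\sum_mz_{Y,m}\Big)\le\Psi\Big(z+\sum_mz_{Y,m}\Big)\le\Psi(z)+\sum_m\big[\Psi(z_{<m}+z_{Y,m})-\Psi(z_{<m})\big].
$$

The pair $(z_{<m},Y)$ has the same distribution as $(z_{<m},Y_m)$. The expectation of the last sum therefore telescopes to $\mathbb E\,\Psi(z)$. Hence $\mathbb E\,\Psi(\sum_mz_{Y,m})\le2\,\mathbb E\,\Psi(z)$, as required. ∎
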